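# Online Summarization at the Guha–Khuller Threshold: One Random-Order Pass for Small Metric Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a summary computed in one pass can come to the best offline summary, when the objective is the encoding cost plus a penalty per representative. The stream has known length $n$ and arrives in random order. Dissimilarities are induced by a metric, may be asymmetric, and make each item a best representative of itself.

Let $\gamma_*\approx1.463$ solve $\gamma_*=1+2e^{-\gamma_*}$. We give an algorithm whose expected objective is at most $\gamma_*+\varepsilon$ times that of the best summary with at most $k$ items. It stores $(k\log(n\Delta)/\varepsilon)^{O(k)}$ items, where $\Delta$ is the range of the costs. Conversely, for every $\varepsilon$ there is a fixed $k$ for which ratio $\gamma_*-\varepsilon$ requires $\Omega(n)$ bits. Thus the one-pass threshold over bounded summary sizes equals the integrality gap of the offline convex relaxation. With memory polynomial in $k$, we obtain ratio $1.853$, and $1.568$ for ordinary symmetric metrics.

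## 1. Introduction

A summary replaces a dataset by a few of its own items. The facility location objective scores a summary by adding a penalty for each selected item to the cost of encoding all items by their closest representatives [2].

The offline metric problem is now well understood. Guha and Khuller [3] showed that neither the standard convex relaxation nor, under a complexity assumption, a polynomial-time algorithm can guarantee a ratio below $\gamma_*$. Cohen-Addad et al. [6] reached $\gamma_*+\varepsilon$ in time exponential only in the number of representatives. Recent work reaches it in polynomial time and shows that the integrality gap is exactly $\gamma_*$ [4, 5]. These algorithms revisit the candidate representatives many times.

**Online Subset Selection.** Elhamifar and De Paolis Kaluza [1] proposed to update a summary from the retained items and the newest batch. They observed objective values close to the offline ones, but their guarantees concern the program solved at a single batch. This leaves open how much is necessarily lost by discarding data.

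The difficulty is that a good representative may look ordinary when it arrives. Streaming coresets [7] estimate the cost of every small summary, but need not contain the items of a good one. Choosing representatives from a coreset gives ratio $2+\varepsilon$ for symmetric metrics and $3+\varepsilon$ in our general model. A related barrier at 2 for estimating the medoid cost appears in [8]. We know of no better published ratio for general metrics with one pass and sublinear memory, even in random order. When decisions are irrevocable, the known random-order ratios exceed 2 [9, 10, 11].

Random order does help in submodular maximization. One pass gives $1-1/e-\varepsilon$ under a cardinality constraint [12, 13], and about $1/1.801$ under a matroid constraint with near-linear memory [14]. The route of [6] to $\gamma_*$ needs more. It needs a $1-e^{-\gamma}$ fraction of the optimal coverage from $\gamma k$ items, with $\gamma>1$ and at least one item from each of $k$ groups. A direct simulation of greedy for this purpose takes more than one pass.

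**Paper Contributions.** We obtain this coverage guarantee in one pass for every $\gamma\in[1,3/2]$, with memory exponential in $k$ (Theorem 2). Under the assumptions of Section 2, it gives ratio $\gamma_*+\varepsilon$ for summarization and $1+2/e+\varepsilon$ for $k$-median (Theorem 1). Both constants are optimal as $k$ ranges over the constants (Theorem 4). A simpler algorithm beats 2 with memory polynomial in $k$ (Theorem 3). We also show that neither random order nor the metric assumption can be dropped (Proposition 1).

Unlike [1], our algorithms keep a pool larger than the summary, and choose the summary at the end by exhaustive search in that pool.

**Paper Organization.** Section 2 gives the model and two sampling tools. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Subset Selection Review

Let $\mathcal D$ be a set of $n$ items, and let $d_{ij}$ be the cost of representing $j$ by $i$. For nonempty $S\subseteq\mathcal D$, write

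$$d(S,j)=\min_{i\in S}d_{ij},\qquad C(S)=\sum_{j\in\mathcal D}d(S,j),\qquad f(S)=\lambda|S|+C(S).$$

Let $\mathrm{OPT}_k=\min_{1\le|S|\le k}f(S)$. The relaxation of [1, 2], with the $\ell_\infty$ norm, minimizes $\lambda\sum_i\max_j z_{ij}+\sum_{ij}d_{ij}z_{ij}$ over column-stochastic matrices $z$. This is the standard facility location LP.

We make three assumptions.

- **(A1)** Each item $j$ carries two points $a_j,b_j$ of a space with metric $\rho$. We have $d_{ij}=\rho(a_i,b_j)$ and $d_{jj}\le d_{ij}$ for all $i,j$.
- **(A2)** The penalty $\lambda$ and all nonzero $d_{ij}$ lie in $[1,\Delta]$.
- **(A3)** The items arrive in uniformly random order.

Assumption (A1) combines the usual metric facility location condition with the self-representation condition of [1], allowing ties. The *symmetric case* is $a_j=b_j$ for all $j$.

The algorithm knows $n,k,\lambda,\Delta$ and can evaluate $\rho$ on the points of stored items. Memory counts items and numbers. We put $L=\log(2n\Delta)$ and assume that $\varepsilon$ is below a small absolute constant. Errors of size $O(\varepsilon)$ are removed by rescaling $\varepsilon$.

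For a nonempty weighted set $W$ of items, let $C_W(S)=\sum_{j\in W}w_jd(S,j)$. Put $\beta=3$, or $\beta=2$ in the symmetric case. For every $S$,

$$\text{some } S'\subseteq W \text{ has } |S'|\le|S| \text{ and } C_W(S')\le\beta\, C_W(S).\tag{1}$$

To see this, replace each $i\in S$ by an item $l\in W$ minimizing $d_{il}$. Then $d_{lj}\le d_{ll}+d_{il}+d_{ij}\le\beta d_{ij}$ for all $j\in W$.

The next lemma is standard sensitivity sampling [7, 16]. We include the argument because our dissimilarities are asymmetric.

**Lemma 1.** *One pass over any $W_0\subseteq\mathcal D$, with memory $\mathrm{poly}(m,\log(n/p),1/\varepsilon)$, yields a weighted coreset $W\subseteq W_0$. With probability at least $1-p$, it satisfies $C_W(S)\in(1\pm\varepsilon)C_{W_0}(S)$ for all $S\subseteq\mathcal D$ with $1\le|S|\le m$.*

*Proof.* We first compress a stored weighted set $W$. Let $K$ minimize $C_W$ among subsets of $W$ of size at most $m$, and let $W_i$ be the cluster of $i\in K$. For $j,l\in W_i$, we have $d(S,j)\le d_{ij}+d_{il}+d(S,l)$. Averaging over $l$ and using (1) gives

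$$w_jd(S,j)\le s_jC_W(S),\qquad s_j=w_j\left(\frac{3d_{ij}}{C_W(K)}+\frac4{w(W_i)}\right),$$

where $0/0=0$. The sum $s$ of the $s_j$ is at most $3+4m$.

Sample $N$ items independently with probabilities $s_j/s$, and give a sampled item weight $w_js/(Ns_j)$. By Chernoff's bound, the relative error for a fixed $S$ exceeds $\eta$ with probability at most $2e^{-\eta^2N/(3s)}$.

Apply this compression along a binary merge tree, with $\eta=\Theta(\varepsilon/\log n)$. A union bound over the $O(n)$ compressions and the at most $n^m$ sets completes the proof. ∎

**Lemma 2.** *Let $P$ contain each item independently with probability $\delta$. If $|e_j|\le b$ for all $j$ and $\sum_j|e_j|\le Z$, then*

$$\Pr\Big[\Big|\delta^{-1}\sum_{j\in P}e_j-\sum_je_j\Big|>\varepsilon Z\Big]\le2e^{-\varepsilon^2\delta Z/(3b)}.$$

*Proof.* The centered summands are bounded by $b/\delta$, and their total variance is at most $bZ/\delta$. Apply Bernstein's inequality. ∎

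## 3. Online Subset Selection

Since $n$ is known, the algorithm can generate sorted uniform timestamps as it reads. We may therefore assume that items arrive at independent uniform times in $[0,1]$.

Fix a comparison summary $O=\{o_1,\dots,o_k\}$, whose items we call *centers*. To *guess* a quantity means to run all its possible values in parallel. A run stops if it exceeds its memory allowance. We guess $|O|$, which we denote by $k$ within a run, and a power of two $F\in[f(O),2f(O)]$.

### 3.1. From Encoding Cost to Coverage

Set

$$\delta=\frac\varepsilon k,\qquad \tau=\frac{\varepsilon^2\delta F}{30\ln(2n^{2k}/\varepsilon)},\qquad M_0=\frac F\tau+k\left\lceil\frac{\ln(k/\varepsilon)}\delta\right\rceil.$$

If $n\le M_0$, we store everything. Otherwise, let $P$ be the items arriving before time $\delta$. Form a weighted set $J$ from two parts:

- a coreset of $P$, with $m=2k$ and $p=\varepsilon$, whose weights are multiplied by $1/\delta$;
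- a greedy $\tau$-net of $\{b_j:j\in P\}$, whose items have weight zero.

At most $2F/\tau$ items have $d(O,j)>\tau/2$, and the net contains at most one other item per center. Hence $|J|=\mathrm{poly}(kL/\varepsilon)$. Write $\hat C=C_J$. An item $v$ is *marked* if $d_{vj}>4\tau$ for all $j\in J$.

Following [6], guess a *leader* $\ell_i\in J$ minimizing $d_{o_i\ell_i}$. Also guess this distance $r_i$, rounded up to a power of $1+\varepsilon$ unless it is zero. Define

$$B_i=\{v\notin P:d_{v\ell_i}\le r_i\},\qquad u_j=\min_i\big(\rho(b_j,b_{\ell_i})+r_i\big).$$

Let $\Omega=\{(j,s):j\in J,\ 0\le s<u_j\}$, with measure $d\mu=w_j\,ds$. Item $v$ covers

$$A(v)=\{(j,s)\in\Omega:s\ge d_{vj}\},$$

and we write $A(S)=\bigcup_{v\in S}A(v)$.

If $S$ meets every group $B_i$, then $d(S,j)\le u_j$ for all $j\in J$. For the correct guess, the triangle inequality through the nearest center gives $u_j\le(3+\varepsilon)d(O,j)$. Thus

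$$\hat C(S)=\mu(\Omega\setminus A(S)),\qquad \mu(\Omega)\le(3+\varepsilon)\hat C(O).\tag{2}$$

It remains to solve this coverage problem on the rest of the stream. We rescale the remaining time interval to $[0,1]$.

### 3.2. Convex Probes

Set

$$T=\lceil1/\varepsilon\rceil,\quad R=\lfloor2k^3/\varepsilon^3\rfloor+1,\quad \xi=\frac{\varepsilon}{k(T+1)R},\quad M=\Big\lceil\xi^{-1}\ln\frac{2^k(T+1)R}{\varepsilon}\Big\rceil.$$

Round 0 consists of $R$ *slots* of length $\xi$. The remaining time is divided into $T$ equal rounds, each of which begins with $R$ such slots.

A *probe* has an index set $U\subseteq[k]$, a weight $G:\Omega\to[0,1]$ and a price function $\pi$. We use two price functions:

$$\pi_0(x)=(1-x/3)_+,\qquad \pi_1(x)=\min\{1,(1+\varepsilon-x)_+/\varepsilon\}.$$

For each $i\in U$, the probe maintains a nonnegative vector $y_i$ on stored items of $B_i$. It has total mass at most 1 and is initially zero. Put

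$$x_i=\sum_vy_i(v)\mathbf 1_{A(v)},\qquad x=\sum_{i\in U}x_i.$$

A pair $(i,v)$ with $i\in U$ and $v\in B_i$ is *improving* if

$$\int G\,\pi(x)\,(\mathbf 1_{A(v)}-x_i)\,d\mu>\varepsilon\mu(\Omega)/k.$$

In each slot of its round, the probe takes the first improving pair that arrives and performs one Frank–Wolfe step [17]:

$$y_i\leftarrow(1-\kappa)y_i+\kappa\mathbf 1_{\{v\}},\qquad\kappa=\varepsilon^2/k.$$

At the first slot with no improving pair, the probe *freezes* its vectors. From then until the end of the stream, it *keeps* every item that forms an improving pair, up to a cap of $M+k$ items. Filtering against a sample in this way follows [14, 18].

**Lemma 3.** *Every probe freezes within its $R$ slots. If no pair $(i,o_i)$ with $i\in U$ is then improving, and $o_i\in B_i$ for all $i$, every function $H\le\sum_{i\in U}\mathbf 1_{A(o_i)}$ satisfies*

$$\int G\,\pi(x)(H-x)\,d\mu\le\varepsilon\mu(\Omega).\tag{3}$$

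*Proof.* Assume $\mu(\Omega)>0$, since otherwise no pair improves. The potential $\int G\big(\int_0^x\pi\big)d\mu$ lies in $[0,k\mu(\Omega)]$. Since $\pi$ is $1/\varepsilon$-Lipschitz, each step raises it by at least

$$\Big(\frac{\kappa\varepsilon}k-\frac{\kappa^2}{2\varepsilon}\Big)\mu(\Omega)=\frac{\varepsilon^3}{2k^2}\mu(\Omega).$$

So there are fewer than $R$ steps. To obtain (3), sum the inequalities saying that the pairs $(i,o_i)$ are not improving. ∎

### 3.3. The Coverage Algorithm

A probe either recognizes a center, which is then kept on arrival, or supplies a fractional substitute for it. Substitutes may waste effort on points that a recognized center will cover later. We limit this waste by recomputing them in every round, after removing the points covered by the initially recognized centers that have arrived. The algorithm cannot identify the centers, so it branches over the possibilities.

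> **Algorithm 1: One-pass grouped coverage**, with parameter $\alpha\in[0,1/2]$
>
> 1. Throughout, store the marked items (up to $M_0$) and the first item of each group.
> 2. In round 0, run the probe $(U,1,\pi_0)$ for every $U\subseteq[k]$.
> 3. Branch over all sequences $i_1,\dots,i_v$ of distinct indices, with $0\le v\le k$.
>    - Set $U_0=[k]\setminus\{i_1,\dots,i_v\}$.
>    - Let $y_i^0,x_i^0,x^0$ be the frozen values for $U_0$, and set $G_0=e^{-1-\alpha x^0}$.
>    - The list $\mathcal L$ of the branch collects the marked items and the items kept by the round-0 probes for the sets $[k]\setminus\{i_1,\dots,i_s\}$, $0\le s<v$.
> 4. In each round $t=1,\dots,T$, on each branch:
>    - Run the probe $(U,G_{t-1},\pi_1)$ for every $U\subseteq U_{t-1}$.
>    - At the end of the round, branch over $U_t\subseteq U_{t-1}$ and over sets $N_t$ of items of $\mathcal L$ that arrived in this round, subject to $\sum_{s\le t}|N_s|\le k$.
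>    - Let $y_i^t,x_i^t,x^t$ be the frozen values for $U_t$. Set $h_t=\min\{1,x^t\}$ and $G_t=G_{t-1}\,e^{(1-h_t)/T}\,\mathbf 1_{\Omega\setminus A(N_t)}$.
>
> **Output:** the pool $\mathcal P$ of all stored items.

The weights are valid because

$$G_t\le e^{-1+t/T-\alpha x^0}\le1.\tag{4}$$

Alongside all runs, we build a coreset $Q$ of the whole stream, for sets of size at most $2k$ and with failure probability $\varepsilon/(n\Delta)$. The final summary minimizes $\lambda|S|+C_Q(S)$ over sets of at most $2k$ items from $Q$ and the pools.

## 4. Theoretical Analysis

**Theorem 1.** *Assume (A1)–(A3). One pass with memory $(kL/\varepsilon)^{O(k)}$ achieves each of the following:*

1. *a set of at most $2k$ items with $\mathbb E f(S)\le(\gamma_*+\varepsilon)\mathrm{OPT}_k$;*
2. *a set of at most $k$ items with $\mathbb E\,C(S)\le(1+2/e+\varepsilon)\min_{|O|\le k}C(O)$, provided that this minimum is positive.*

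The main step is the following statement, which does not involve a metric.

**Theorem 2.** *Let $\gamma=1+\alpha\in[1,3/2]$. Suppose that arrival times are independent and uniform, at most $M_0$ items are marked, and $o_i\in B_i$ for every $i$. Algorithm 1 stores $(kM_0/\varepsilon)^{O(k)}$ items. There is a random set $S=S_1\cup\dots\cup S_k$ such that:*

1. *Always, $S_i\subseteq B_i$ and $1\le|S_i|\le2$. If $\alpha=0$, then $|S_i|=1$. If $o_i$ is marked, then $S_i=\{o_i\}$.*
2. *With probability at least $1-2\varepsilon$, we have $S\subseteq\mathcal P$.*
3. *$\mathbb E|S|\le\gamma k$ and $\mathbb E\,\mu(A(S))\ge(1-e^{-\gamma})\mu(A(O))-5\varepsilon\mu(\Omega)$.*

### 4.1. Proof of Theorem 2

We have $|\mathcal L|\le M_0+k(M+k)$, so there are at most $(k+1)!\,(T+1)^k(M_0+k(M+k)+1)^k$ branches. Each uses at most $2^k(T+1)$ probes, and each probe stores at most $R+M+k$ items. This gives the memory bound.

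With probability at most $k(T+1)R\xi=\varepsilon$, some center arrives in a slot. In that case set $S_i=\{o_i\}$, which satisfies properties 1 and 3. From now on, condition on the opposite event. The rounds $\theta_i\in[T]$ in which the centers arrive are then independent and uniform, and independent of all other arrival times.

**The correct branch.** Ignore the caps for the moment. To *peel* a set $U$ in a given round, repeat the following as long as possible: remove the smallest $i\in U$ such that $(i,o_i)$ is improving for the frozen probe of the current set $U$.

In round 0, remove the indices of marked centers from $[k]$ and then peel. This defines $i_1,\dots,i_v$ and $U_0$. Let $V=[k]\setminus U_0$. Every center with index in $V$ enters $\mathcal L$ when it arrives. In round $t\ge1$, obtain $U_t$ by peeling $U_{t-1}$, and choose

$$N_t=\{o_i:i\in V,\ \theta_i=t\}.$$

Inequality (3) holds for the round-$t$ probe of $U_t$, for every $t\ge0$.

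Let $\mathcal F_t$ be generated by the arrival times of all non-centers and by $N_1,\dots,N_t$. Slots contain no centers. Therefore $U_0$ and $x^0$ are $\mathcal F_0$-measurable, and $U_t$ and the vectors $y_i^t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_T$, the rounds $\theta_i$ for $i\in U_0$ are still independent and uniform.

**The caps.** Fix the arrival times of the centers, and consider a probe of the correct branch at the start of a slot. Its state is determined by earlier arrivals. Each remaining non-center falls in the slot independently with probability at least $\xi$. If more than $M$ of them form improving pairs, the probe freezes in this slot with probability at most $e^{-\xi M}$.

By a union bound over at most $2^k(T+1)R$ pairs of a probe and a slot, no cap on the correct branch is exceeded, except with probability $\varepsilon$.

**The set $S$.** A *draw* from $y_i^t$ returns $v$ with probability $y_i^t(v)$. With the leftover probability it returns the first item of $B_i$, whose coverage we ignore. All draws use independent coins.

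For $i\in V$, set $S_i=\{o_i\}$. For $i\in U_0$, the set $S_i$ consists of:

- a *main item*, which is $o_i$ if $i\notin U_{\theta_i}$, and a draw from $y_i^{\theta_i}$ otherwise;
- independently with probability $\alpha$, an *extra item* drawn from $y_i^0$.

If $i\in U_0\setminus U_{\theta_i}$, then $o_i$ improves a probe that froze before it arrived, so it is kept. Properties 1 and 2 follow, as does $\mathbb E|S|\le\gamma k$.

**Step 1: the probability of missing a point.** Partition $\Omega$ into

$$\Omega_V=\bigcup_{i\in V}A(o_i),\qquad\Omega_U=A(O)\setminus\Omega_V,\qquad\Omega_{\rm out}=\Omega\setminus A(O).$$

The *owner* $I$ of a point in $\Omega_V$, respectively $\Omega_U$, is the smallest index in $V$, respectively $U_0$, whose center covers it. Let $H_t$ indicate the points of $\Omega_U$ whose owner lies in $U_t$. Define

$$Y_t=\begin{cases}1&\text{on }\Omega_{\rm out},\\[2pt] 1-\frac1T\sum_{s=1}^t(1-H_s)&\text{on }\Omega_U,\\[2pt] \frac{T-t+1}{2T}\,\mathbf 1[\theta_I>t]&\text{on }\Omega_V.\end{cases}$$

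We claim that

$$\Pr[\omega\notin A(S)\mid\mathcal F_T]\le G_T(\omega)Y_T(\omega).\tag{5}$$

On $\Omega_V$, the left side is zero. Elsewhere, $G_T=\exp(-\alpha x^0-\frac1T\sum_th_t)$. The extra items miss $\omega$ with probability at most $\prod_i(1-\alpha x_i^0)\le e^{-\alpha x^0}$. The main item of $i\in U_0$ covers $\omega$ through a draw with probability

$$\zeta_i=\frac1T\sum_{t\ge1:\ i\in U_t}x_i^t,\qquad\text{and}\qquad\sum_i\zeta_i\ge\frac1T\sum_th_t.$$

So it misses with probability at most $e^{-\zeta_i}$. On $\Omega_U$, the main item of the owner is taken to be $o_I$ directly with probability $1-Y_T$. It therefore misses with probability at most $Y_T-\zeta_I\le Y_Te^{-\zeta_I}$. Multiplying these bounds proves (5).

**Step 2: one round.** We track $G_tY_t$, in the manner of continuous greedy [19]. Let $\chi$ be the indicator of $\Omega_{\rm out}$. Wherever $G_{t-1}>0$,

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=Y_{t-1}-\frac{1-H_t-\chi}{T}.\tag{6}$$

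Outside $\Omega_V$, this is the definition of $Y_t$. On $\Omega_V$, positivity of $G_{t-1}$ implies that the owner has not arrived. The conditional expectation is then

$$\frac{T-t+1}{2T}\cdot\frac{T-t}{T-t+1}=\frac{T-t}{2T}=Y_{t-1}-\frac1T.$$

For $y,z\in[0,1]$ we have $ye^z\le y+z+z^2$. Taking $z=(1-h_t)/T$ and using (6) gives

$$\mathbb E[G_tY_t\mid\mathcal F_{t-1}]\le G_{t-1}\Big(Y_{t-1}+\frac{H_t-h_t+\chi}T+\frac1{T^2}\Big).\tag{7}$$

For $H\in\{0,1\}$ and $x\ge0$,

$$H-\min\{1,x\}\le\pi_1(x)(H-x)+\varepsilon,$$

as one checks separately on $[0,1]$, $[1,1+\varepsilon]$ and $[1+\varepsilon,\infty)$. Hence (3) gives $\int G_{t-1}(H_t-h_t)\,d\mu\le2\varepsilon\mu(\Omega)$. Also, (4) gives $\frac1T\sum_{t=1}^TG_{t-1}\le(1-1/e)e^{-\alpha x^0}$.

Integrate (7), sum over the rounds, and use (5) and $1/T\le\varepsilon$. We obtain

$$\mathbb E[\mu(\Omega\setminus A(S))\mid\mathcal F_0]\le\int c\,e^{-\alpha x^0}d\mu+4\varepsilon\mu(\Omega),\tag{8}$$

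where $c$ equals $1$, $1/e$ and $1/(2e)$ on $\Omega_{\rm out}$, $\Omega_U$ and $\Omega_V$, respectively.

**Step 3: the extra items.** The factor $1/2$ on $\Omega_V$ pays for the extra items wasted there. The price $\pi_0$ is chosen for this purpose, in the spirit of non-oblivious local search [20].

Let $c'=1$ on $\Omega_{\rm out}$ and $c'=e^{-\gamma}$ elsewhere. We claim that for all $x\ge0$,

$$c\,e^{-\alpha x}\le c'+\tfrac32\alpha e^{-\gamma}\pi_0(x)(H_0-x).\tag{9}$$

For $x\ge3$, the price vanishes and the inequality is immediate. For $x\le3$, put $z=1-x\le1$. Then $\frac32\alpha\pi_0(x)=\frac\alpha2(2+z)$. Since $\alpha\le1/2$,

$$e^{\alpha z}\le1+\alpha z+\alpha^2z^2\le1+\tfrac\alpha2(2+z)z.\tag{10}$$

- On $\Omega_U$, inequality (9) multiplied by $e^\gamma$ is (10).
- On $\Omega_V$, inequality (9) multiplied by $e^\gamma$ follows from (10), because
$$\tfrac12e^{\alpha z}+\tfrac\alpha2(2+z)(1-z)\le\tfrac12+\alpha-\tfrac\alpha4z^2\le1.$$
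- On $\Omega_{\rm out}$, we have $1-e^{-\alpha x}\ge\alpha x(1-\alpha x/2)\ge\alpha x\,\pi_0(x)$, and $\frac32e^{-\gamma}<1$.

Integrate (9) at $x=x^0$ and apply (3) to the round-0 probe of $U_0$. Together with (8), this gives

$$\mathbb E\,\mu(\Omega\setminus A(S))\le\mu(\Omega_{\rm out})+e^{-\gamma}\mu(A(O))+5\varepsilon\mu(\Omega),$$

which is property 3. ∎

### 4.2. Proof of Theorem 1

There are $(kL/\varepsilon)^{O(k)}$ guesses, and $M_0=\mathrm{poly}(kL/\varepsilon)$. The memory bound follows from Theorem 2.

Consider the correct guess for an optimal $O$. Call a set $S$ *close* if $|S|\le2k$ and $|d(S,j)-d(O,j)|\le10\tau$ for all $j\in\mathcal D$. Let $\mathcal E$ be the event that the following four statements hold.

1. No center lies in $P$.
2. The coreset of $P$ is accurate.
3. At most $M_0$ items are marked.
4. Every close set $S$ satisfies
$$C(S)-C(O)\le\frac{C_P(S)-C_P(O)}\delta+\varepsilon(C(S)+F).\tag{11}$$

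Each statement fails with probability at most $\varepsilon$. This is immediate for the first two. For the fourth, apply Lemma 2 with $e_j=d(S,j)-d(O,j)$, $b=10\tau$ and $Z=C(S)+F$, and take a union bound over at most $n^{2k}$ sets.

For the third, call a center $o$ *dense* if at least $\lceil\delta^{-1}\ln(k/\varepsilon)\rceil$ items $j$ have $d_{oj}\le\tau$. Except with probability $\varepsilon$, every dense center has such an item in $P$, and so has a net point within $2\tau$ of $a_o$. An item $v$ with $d_{ov}\le\tau$ satisfies $\rho(a_v,a_o)\le d_{vv}+d_{ov}\le2\tau$. It is therefore unmarked if $o$ is dense. At most $F/\tau$ items have $d(O,v)>\tau$, so at most $M_0$ items are marked. Since $n>M_0$, this also shows that $J$ is nonempty.

Condition on a prefix and coreset for which $\mathcal E$ holds. The remaining times are independent and uniform, so Theorem 2 supplies a set $S$.

This set is close. If $o_i$ is marked, then $S_i=\{o_i\}$. Otherwise $r_i\le5\tau$, and every $v\in B_i$ has $\rho(a_v,a_{o_i})\le10\tau$.

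By (2), we have $\mu(A(O))\le(2+\varepsilon)\hat C(O)$ and $\hat C(S)\le4\hat C(O)$. Theorem 2 therefore gives

$$\mathbb E[\hat C(S)-\hat C(O)]\le(2e^{-\gamma}+O(\varepsilon))\hat C(O).$$

By the accuracy of the coreset, the same bound holds with $C_P/\delta$ in place of $\hat C$. Substitute this into (11) and average over the prefix, using $\mathbb E\,C_P(O)=\delta C(O)$. We get

$$\mathbb E[f(S)\mathbf 1_{\mathcal E}]\le\gamma\lambda|O|+(1+2e^{-\gamma})C(O)+O(\varepsilon)f(O).\tag{12}$$

When $Q$ is accurate, the output costs at most $1+3\varepsilon$ times as much as any available candidate. The set $S$ is available except with probability $O(\varepsilon)$. In the exceptional case, (1) supplies a candidate inside $Q$ of cost $O(f(O))$. Failure of $Q$ adds at most $2n\Delta\cdot\varepsilon/(n\Delta)\le2\varepsilon f(O)$ to the expectation.

Thus the expected cost of the output also obeys (12). Taking $\gamma=\gamma_*<3/2$ proves part 1.

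For part 2, use the same argument with $\lambda=\alpha=0$, and restrict the final search to sets of at most $k$ items. The bound $f(O)\ge1$ now follows from $C(O)>0$. ∎

### 4.3. Memory Polynomial in $k$

Branching can be avoided at the price of a larger ratio. The next algorithm combines greedy augmentation [3], distorted gains [21] and random windows [12, 13].

**Theorem 3.** *Assume (A1)–(A3), and let $\sigma$ solve $\sigma=(\beta-1)e^{-\sigma}$. One pass with memory $(kL/\varepsilon)^{O(1/\varepsilon)}$ gives $\mathbb Ef(S)\le(1+\sigma+\varepsilon)\mathrm{OPT}_k$. Here $1+\sigma<1.853$ in general, and $1+\sigma<1.568$ in the symmetric case.*

*Proof.* Guess $k=|O|$ and $F$, and define $\delta$ and $P$ as before. In this proof, set $T=\lceil k/\varepsilon\rceil$ and $\tau_s=\nu^sF$, where $\nu=(\varepsilon/(kL))^c$ for a large absolute constant $c$.

*Truncation.* Let $O_s$ consist of the centers $o$ for which at least $10F/\tau_s$ items have $d_{oj}\le\tau_s$. These sets decrease with $s$, so some $s\in[1,\lceil1/\varepsilon\rceil]$ has $|O_s\setminus O_{s+1}|\le\varepsilon k$. Guess $s$ and $k'=|O_s|$.

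Truncate the metric at $\bar\tau=\tau_{s+1}/\varepsilon$, and denote the truncated encoding cost by $C'$. At most $(10k+1)F/\tau_s$ items have their nearest center outside $O_s$. Hence $C'(O_s)\le C'(O)+\varepsilon F$. We may assume that $O_s\ne\emptyset$, since otherwise all items fit in memory.

Let $\hat C$ be the rescaled coreset cost of $P$ in the truncated metric. By Lemmas 1 and 2, with probability $1-O(\varepsilon)$, the prefix is nonempty, contains no center, and satisfies

$$|\hat C(S)-C'(S)|\le O(\varepsilon)(C'(S)+F)\qquad\text{for }1\le|S|\le3T.$$

Condition on such a prefix. Let $S_0$ be a best subset of the coreset of size at most $k'$. By (1), $\hat C(S_0)\le\beta\hat C(O_s)$.

*Augmentation.* Divide the remaining time into $T$ equal windows. Put $T'=\lfloor\sigma T\rfloor$ and $c_t=(1-1/T)^{T'-t}$. In window $t\le T'$, give item $v$ the score

$$c_t\big(\hat C(S_{t-1})-\hat C(S_{t-1}\cup\{v\})\big)-\lambda.$$

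Obtain $S_t$ by adding the best item of the window if its score is positive. Break ties by independent random labels.

Condition on the labels, the windows of all items outside $O_s$, and the choices before window $t$. The unchosen centers of $O_s$ then have independent windows. Each is uniform over windows $t,\dots,T$ and the earlier windows in which it would not have been chosen. So each lies in window $t$ with probability between $1/T$ and $7/T$. It is the only such center there with probability at least $(1-7\varepsilon)/T$.

Let $E_t=\hat C(S_t)-\hat C(O_s)$. By submodularity of the gain, the positive parts of the scores of these centers sum to at least $c_tE_{t-1}-\lambda k'$. The quantity $\lambda|S_t|+c_tE_t$ changes in window $t$ by $c_tE_{t-1}/T$ minus the accepted score. Its expected increase is thus at most $(\lambda k'+7\varepsilon\hat C(S_0))/T$.

Summing over the windows and using $c_0(\beta-1)\le\sigma+O(\varepsilon)$, the set $S=S_{T'}$ satisfies

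$$\mathbb E[\lambda|S|+C'(S)]\le(1+\sigma)\big(\lambda k'+C'(O)\big)+O(\varepsilon)F.\tag{13}$$

*Removing the truncation.* We have $C'(S)\le C'(S_0)<10F$. Hence every $o\in O_{s+1}$ has some $v\in S$ with $\rho(a_v,a_o)\le2\tau_{s+1}$.

Throughout the stream, also maintain a greedy $\tau_{s+1}$-net of the points $a_v$. Since $\rho(a_v,a_o)\le2d_{ov}$, its size is at most $k+4F/\tau_{s+1}$. Form $S'$ by adding to $S$ the nearest net item for each center outside $O_{s+1}$. This adds at most $k-k'+\varepsilon k$ items.

Now $d(S',j)\le\min\{d(S,j),\,d(O,j)+2\varepsilon\bar\tau\}$ for every $j$. Consequently,

$$C(S')\le(1+2\varepsilon)C'(S)+C(O)-C'(O).$$

With (13), this gives $\mathbb Ef(S')\le(1+\sigma+O(\varepsilon))f(O)$. The final selection and the failure events are handled as in Section 4.2, with sets of at most $3T$ items. ∎

## 5. Lower Bounds

Here an algorithm may keep any $s$-bit state and use unlimited computation and randomness. It reports representatives by their positions in the stream. Our hard items have $O(\log n)$-bit descriptions, so a bound of $\Omega(n)$ bits corresponds to nearly the whole dataset.

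**Theorem 4.** *For every $\varepsilon>0$ there are $k$ and $c>0$ such that the following holds for infinitely many $n$, under (A1)–(A3) with $\Delta=n$. Every one-pass algorithm that guarantees $\mathbb Ef(S)\le(\gamma_*-\varepsilon)\mathrm{OPT}_k$ uses at least $cn$ bits.*

*The same holds for ratio $1+2/e-\varepsilon$ in part 2 of Theorem 1. In the symmetric case, it holds for ratio $4/3-\varepsilon$ for $f$, with $k=2$.*

The construction combines the metric of [3] with a planted partition, as in the coverage lower bound of McGregor and Vu [15].

*Proof.* **The instance.** Fix a small $\eta>0$, let $m$ be large, and set $q=\lceil4k\ln(m+1)/\eta^2\rceil$. The metric space consists of *types* $x\in[q]$ and subsets $A\subseteq[q]$. Distinct types are at distance 2, as are distinct subsets. We set $\rho(A,x)=1$ if $x\in A$, and $\rho(A,x)=3$ otherwise. This is a metric, because the ends of any path of two unit edges are at distance at most 2.

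There are $m$ *set items*, each with $a=b=A$ for some subset $A$. Among them, $k$ *planted* items form a random partition of $[q]$, with each type choosing its part uniformly. Every other set contains each type independently with probability $1/k$.

There are also $n'$ *data items*, equally many of each type, where $m/\eta\le n'\le m/\eta+q$. A data item of type $x$ has $a=\{x\}$ and $b=x$. Assumption (A1) holds. The planted set $O$ has $C(O)\le(1+2\eta)n'$.

**The planted items are forgotten.** Condition on the algorithm's coins and on the positions and types of the data items. Let $A_1,\dots,A_m$ be the sets in arrival order. Let $X_t$ be the state just before $A_t$ is read, and let $X_{m+1}$ be the final state.

Under the *null law*, all the sets are independent. Let $\epsilon_{u,t}$ be the total variation distance, under this law, between $(X_t,A_u)$ and the product of its marginals. Independence gives $\sum_{u<t}I(X_t;A_u)\le s$. Pinsker's inequality then yields

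$$\sum_{u<t}\epsilon_{u,t}^2\le s.\tag{14}$$

Fix the planted indices $t_1<\dots<t_k$, put $t_{k+1}=m+1$, and let $\Pi$ be the partition. Let $D_r$ be the distance between the true law of $(X_{t_r},\Pi)$ and the law in which $X_{t_r}$ is null-distributed and independent of $\Pi$. Then $D_1=0$.

Start from the latter law and run the algorithm up to $t_{r+1}$. The pair $(X_{t_{r+1}},A_{t_r})$ then has its null law, and the state depends on $\Pi$ only through $A_{t_r}$. Hence $D_{r+1}\le D_r+\epsilon_{t_r,t_{r+1}}$.

A given index is planted with probability $k/m$, and a given pair with probability at most $k^2/m^2$. By (14) and Cauchy–Schwarz, $\mathbb E D_{k+1}\le\sqrt{2k^3s/m}$. Under the null law, the output is independent of the planted indices. So the probability that the output has at most $4k$ items and includes a planted one is at most

$$4k^2/m+\sqrt{2k^3s/m}.$$

For large $m$, this is below $\eta$ if $s\le cn$ and $c$ is small enough.

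**The remaining summaries are costly.** By Hoeffding's inequality and a union bound, with probability $1-o(1)$, every $g\le4k$ unplanted sets leave at least a $(1-1/k)^g-\eta$ fraction of the types uncovered. At most $4k$ selected data items cover at most a further $\eta$ fraction.

Choose $k$ so large that $(1-1/k)^g\ge e^{-g/k}-\eta$ for all $g\le4k$. Set $\lambda=(\gamma_*-1)n'/k$, so that $f(O)\le(\gamma_*+2\eta)n'$. A summary of $zk\le4k$ unplanted items satisfies

$$f(S)/n'\ge(\gamma_*-1)z+1+2e^{-z}-6\eta\ge\gamma_*^2-6\eta,$$

since the middle expression is minimized at $z=\gamma_*$. A summary with more than $4k$ items has $f(S)/n'\ge4(\gamma_*-1)+1>\gamma_*^2$. Taking $\eta$ small proves the first claim.

For $|S|\le k$, the same estimate gives $C(S)/n'\ge1+2/e-6\eta$, which proves the second.

For the symmetric case, give data items $a=b=x$, and take $k=2$ and $\lambda=n'/4$. Then $f(O)\le(3/2+2\eta)n'$. A summary with $g\le8$ items, none planted, has

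$$f(S)/n'\ge g/4+1+2^{1-g}-O(\eta).$$

Indeed, either it has $g$ sets and uncovered types pay 3, or it has at most $g-1$ sets and uncovered, unselected types pay 2. The right side is at least $2-O(\eta)$ for every integer $g\ge1$. Larger summaries pay more than $2n'$ in penalties alone. ∎

The next result shows that the agreement with the integrality gap depends on both structural assumptions.

**Proposition 1.** *Consider one-pass algorithms with $o(n)$ bits.*

1. *Under (A1) and (A2) in adversarial order, no fixed ratio below 3 is achievable, even for $k=1$. In the symmetric case, no fixed ratio below 2 is achievable.*
2. *In random order, with arbitrary dissimilarities in $\{1,\Gamma\}$ for a fixed $\Gamma\ge4$ and with $d_{jj}=1$, the ratio is at least $\sqrt\Gamma/33$, even for $k=2$.*

*Proof.* We use set items and data items as above, with $q$ a large constant multiple of $\log m$ and $n'=\Theta(m)$.

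Both parts use the following consequence of (14). Suppose that $A_1,\dots,A_{t-1}$ are i.i.d., $u$ is uniform in $[t-1]$, and the rest of the stream depends on them and on $u$ only through $A_u$. On average over $u$, the law of $(X_t,A_u)$ is within $\sqrt{s/(t-1)}$ of a product law that does not depend on $u$. So an output of bounded size contains item $u$ with probability $O(\sqrt{(s+1)/(t-1)})$.

For part 1, fix a small $p$. Send $m\le pn'$ independent sets of density $p^2$. Then send $n'$ data items spread evenly over the types of $A_u$. Set $\lambda=pn'$. Item $u$ alone costs at most $(1+3p)n'$.

More than $3/p$ representatives cost over $3n'$. A smaller output omits $u$ with probability $1-o(1)$. By Chernoff's bound, each of its items then covers at most a $2p^2$ fraction of $A_u$, with high probability. Its cost is at least $3(1-7p)n'$, or $2(1-7p)n'$ in the symmetric case. Now let $p\to0$.

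For part 2, let the sets have density $p=\Gamma^{-1/2}$, and replace one of them by the complement of another, $A_u$. A data item costs 1 if its type is covered, and $\Gamma$ otherwise. Set items always cost 1. With $\lambda=n'\ge m$, the complementary pair costs at most $4n'$.

With probability $1/2$, the complement arrives second. Given its index $t$, the index $u$ is then uniform in $[t-1]$. An output with more than $1/(2p)$ items costs at least $n'\sqrt\Gamma/2$. A smaller output omits $u$ with probability $1-o(1)$.

Since $p(1-p)^{1/(2p)}\ge p/2$, Hoeffding's inequality and a union bound show that, with high probability, every such output leaves at least a $p/4$ fraction of the types uncovered. It costs at least $n'\sqrt\Gamma/4$. The expected ratio is therefore at least $(1/2-o(1))\sqrt\Gamma/16$. ∎

## 6. Conclusions

For metric dissimilarities with self-representation, random arrival order and bounded summary size, one pass with polylogarithmic memory matches the worst-case guarantee of the offline convex relaxation, up to $\varepsilon$. No smaller constant holds for all summary sizes with sublinear memory.

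Two questions remain. We do not know whether ratio $\gamma_*+\varepsilon$ can be reached in one pass with memory polynomial in $k$. In the symmetric case, we have only located the threshold in the interval $[4/3,\gamma_*]$.
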